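\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}

\title{Sharp bounds on the value of learning\\ in the Markowitz portfolio selection problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We measure the value of learning an unknown constant drift in the continuous-time Markowitz problem, with known volatility and no portfolio constraints. An investor who learns continuously is compared with a plug-in investor, who applies the known-drift solution to an estimate refreshed every $h$ years, but who starts with more past data. Performance is the mean squared distance of terminal wealth to a common target, the criterion that generates the efficient frontier. We prove that learning is worth at least $h/2$ and at most $h$ years of data. This holds for every prior, every number of assets and every number of periods. It even holds without a prior, as a domination at each value of the drift. Both constants are optimal. For bounded priors, the same bounds hold under exponential utility and under constant relative risk aversion $\gamma\ge2$, while for $1<\gamma<2$ the best universal lower constant is $1-1/\gamma$. Finally, $T$ years of past data allow a single fund, chosen once, to do as well as any learning strategy of horizon $T$ started without data, for every drift and every concave utility.
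\end{abstract}

\section{Introduction}

The mean-variance criterion of Markowitz (1952) remains the reference for choosing a portfolio. In continuous time, Zhou and Li (2000) showed that the efficient strategies are those that minimize the mean squared distance of terminal wealth to a target. Their solution takes the drift of the assets as an input, and the drift is the parameter that data reveal most slowly, see Merton (1980).

There are two usual responses. One is to estimate the drift, insert the estimate in the known-drift solution, and perhaps refresh it from time to time. The other is to solve a control problem that includes the learning. The second approach was developed by Lakner (1995), Karatzas and Zhao (2001) and Bismuth et al.\ (2019) for expected utility. For the mean-variance criterion, see Xiong and Zhou (2007), De Franco, Nicolle and Pham (2018) and, recently, B\"auerle and MacKay (2026).

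How much is gained by learning? De Franco et al.\ (2018) compare the Bayesian strategy with a non-learning strategy whose drift is fixed at the outset, and study the gain for one asset and a Gaussian prior. Related comparisons in explicitly solvable models appear in Brennan (1998), Rogers (2001), Cvitani\'c et al.\ (2006) and Pohlschmidt and Zhu (2026). Measured in Sharpe ratio or in money, the gain depends strongly on the parameters. We know of no earlier result that determines it, up to optimal constants, for arbitrary beliefs.

In this paper we measure the gain in years of data, and the answer becomes universal. Suppose that the estimate is refreshed every $h$ years, where $h$ divides the horizon $T$. The non-learning strategy is the case $h=T$. For the criterion of Zhou and Li, with a constant drift, known volatility and no constraints, we prove the following.
\begin{itemize}
\item With $h$ additional years of past data, plug-in strategies can match any learning strategy, whatever the true drift.
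\item Any plug-in strategy with only $h/2$ additional years can be matched by a learning strategy that never sees these data, whatever the true drift.
\item Neither constant can be improved, even for one asset.
\end{itemize}
For $h=T$, this places the optimal Sharpe ratio of any prior, in any dimension, between the values of two static problems.

The second statement is the main contribution. The information of the plug-in investor is on average $h/2$ years old, but this does not prove the bound, because the first observations may be worth much more than the later ones. In fact the statement is false for power utility with risk aversion between one and two. Our proof rests on a lemma that changes the order in which a Brownian path is read.

Several ingredients are borrowed. For $h=T$ and a fixed prior, the first statement amounts to the Gaussian property $(\tau)$ of Maurey (1991); see Bobkov et al.\ (2001) for the other exponents. The second is then a reverse form of that inequality. Averaging a sequential estimate over time is the online-to-batch conversion of learning theory (Cesa-Bianchi et al., 2004). Proving Gaussian inequalities through optimal drifts goes back to Bou\'e and Dupuis (1998), Borell (2000) and Lehec (2013), and Chen (2023) combines it with convexity. The passage from all priors to all drifts follows Wald (1950). Our one-fund theorem uses a needle decomposition in the manner of Lov\'asz and Simonovits (1993) and Eldan, Koehler and Zeitouni (2022).

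Section \ref{s:model} sets out the problem. Section \ref{s:learn} computes the risk of both kinds of strategy. Section \ref{s:main} contains the main result and two examples. Section \ref{s:pref} treats other preferences, and Section \ref{s:concl} concludes. The longer proofs are in the appendices.

\section{Markowitz problem with an uncertain drift and a price record}\label{s:model}

The market has a riskless asset with zero interest rate and $n$ risky assets with prices
\[
dS_t=\mathrm{diag}(S_t)(B\,dt+\sigma\,dW_t).
\]
\begin{assumption}
The drift $B$ is unknown and constant in time. The volatility matrix $\sigma$ is known, constant and invertible. We write $\Sigma=\sigma\sigma^\top$ and $\theta=\sigma^{-1}B$.
\end{assumption}
Observing prices is the same as observing $Z_s=\theta s+W_s$. We take $Z$ to be the canonical process and $(\F_s)$ its filtration. Under $\P_\theta$ it is a Brownian motion with drift $\theta$. These measures are equivalent on each finite interval, and $\P_0$ is the risk-neutral one. A \emph{prior} is any probability law $\mu$ for $\theta$.

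An investor with \emph{record} $H\ge0$ observes the market on $[0,H]$, then trades on $[H,H+T]$. Put $Y_t=Z_{H+t}-Z_H$. The amounts $\alpha_t$ held in the risky assets are progressively measurable for $(\F_{H+t})$, with $\int_0^T|\alpha_t|^2dt<\infty$ a.s., and wealth is
\[
X_t=x_0+\int_0^t\alpha_s^\top\sigma\,dY_s .
\]
The strategy is \emph{admissible} if $X$ is a $\P_0$-martingale. This excludes doubling strategies without reference to a prior.

Fix a target $c>x_0$. The \emph{risk} of $\alpha$ and the value of the learning investor are
\[
r(\theta,\alpha)=\E_\theta[\xi^2],\quad \xi=\frac{c-X_T}{c-x_0},
\qquad
\V(H)=\inf_\alpha\int r(\theta,\alpha)\,\mu(d\theta),
\]
where the infimum runs over all admissible strategies with record $H$.

When $B$ is known, the optimal strategy is $(c-X_t)\Sigma^{-1}B$. Fix an integer $N\ge1$, and let $h=T/N$ and $t_k=kh$. A \emph{plug-in strategy} with record $H$ is
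\begin{equation}\label{plug}
\alpha_t=(c-X_t)\Sigma^{-1}\hat B_k,\qquad t_k<t\le t_{k+1},\quad 0\le k<N,
\end{equation}
where $\hat B_k$ is any $\F_{H+t_k}$-measurable estimate of $B$. Such a strategy is admissible, by successive conditioning. We write $\V_h(H)$ for the infimum of $\int r\,d\mu$ over these strategies.

\begin{remark}[Link with the Sharpe ratio]\label{r:sharpe}
Let $H=0$ and
\[
F(y)=\int e^{\theta\cdot y-T|\theta|^2/2}\mu(d\theta).
\]
Then $\int r\,d\mu=\E_0[F(Z_T)\xi^2]$, and $1/F(y)\le Ce^{C|y|}$ for some $C$. By martingale representation, the attainable $\xi$ are those with $\E_0\xi=1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{V0}
\V(0)=1/\E_0[1/F(Z_T)],
\end{equation}
attained when $\xi$ is proportional to $1/F(Z_T)$. This is known, see B\"auerle and MacKay (2026, Theorem 3.1).

A gain $G$ with Sharpe ratio $Sh$ under the prior satisfies $\min_{k\in\R}\E(1-kG)^2=1/(1+Sh^2)$. Admissible gains form a vector space, so the best Sharpe ratio is
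\[
Sh^L=\sqrt{e^R-1},\qquad R:=-\ln\V(0).
\]
Thus $R$ is the Bayesian risk premium at time $0$ of De Franco et al.\ (2018). Their non-learning strategy is \eqref{plug} with $N=1$ and $\hat B_0$ equal to the prior mean.
\end{remark}

\section{Bayesian learning and plug-in strategies}\label{s:learn}

Consider a strategy $\alpha_t=(c-X_t)\Sigma^{-1}\sigma a_t$. We call $a$ its \emph{input}; a plug-in input equals $a_k=\sigma^{-1}\hat B_k$ on the $k$-th period. Then $\xi^2=\ell_2(a)$, where
\[
\ell_\kappa(a)=\exp\Big(-\kappa\int_0^Ta_t\cdot dY_t+\frac{\kappa(1-\kappa)}2\int_0^T|a_t|^2dt\Big).
\]
We allow any $\kappa>0$, since other values will describe other preferences, and set $\lambda=1-\kappa$. Let $\V^\kappa(H)$ be the infimum of the Bayes risk $\int\E_\theta\ell_\kappa(a)\,d\mu$ over bounded progressively measurable inputs. Let $\V^\kappa_h(H)$ be the infimum over plug-in inputs.

Suppose that $\mu$ has compact support. Then $f=\ln F$ is convex and smooth, and its derivatives of positive order are bounded. Define
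\[
u(t,y)=\frac1\lambda\ln\E_0\,e^{\lambda f(y+Z_{T-t})},
\]
read as $\E_0f(y+Z_{T-t})$ if $\lambda=0$. The space derivatives of $u$ of positive order are bounded too, and
\begin{equation}\label{pde}
\partial_tu+\tfrac12\Delta u+\tfrac\lambda2|\nabla u|^2=0,\qquad u(T,\cdot)=f .
\end{equation}

\begin{lemma}\label{l:learner}
If $\mu$ has compact support, then $\V^\kappa(0)=e^{u(0,0)}$, and the input $a_t=\nabla u(t,Z_t)$ is optimal.
\end{lemma}
\begin{proof}
Let $M_t$ be $e^{u(t,Z_t)}$ times the loss $\ell_\kappa(a)$ computed on $[0,t]$. The Bayes risk is $\E_0M_T$. It\^o's formula and \eqref{pde} give
\[
dM_t/M_t=\tfrac\kappa2|a_t-\nabla u|^2dt+(\nabla u-\kappa a_t)\cdot dZ_t ,
\]
with bounded coefficients. Hence $\E_0M_T\ge M_0$, with equality for $a=\nabla u$.
\end{proof}

\begin{remark}[A common initial record]\label{r:record}
Conditioning on the first $\tau$ years of a record replaces $\mu$ by the posterior, which has the same support. Up to an additive constant, $f$ becomes $f_{\tau+T}(Z_\tau+\cdot)$, where $f_s$ is defined as $f$ with $s$ in place of $T$. The feedbacks built from $u$ therefore depend measurably on $Z_\tau$. Together with \eqref{V0}, Lemma \ref{l:learner} shows that for compactly supported priors and $\kappa=2$, the value $\V^\kappa(\tau)$ equals $\V(\tau)$ and is attained by a bounded input.
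\end{remark}

The next lemma turns the plug-in problem into an estimation problem. Sums over $k$ run from $0$ to $N-1$.

\begin{lemma}\label{l:plug}
Plug-in inputs with record $H$ correspond one-to-one to families of $\F_{H+t_k}$-measurable vectors $\hat\theta_k$, in such a way that for every $\theta$
\begin{equation}\label{est}
\E_\theta\ell_\kappa(a)=e^{-\kappa T|\theta|^2/2}\;\E_\theta\exp\Big(\frac{\kappa h}2\sum_k|\hat\theta_k-\theta|^2\Big).
\end{equation}
If $H\le h$ and $\mu$ has compact support, the Bayes risk is $\E_0e^{\Psi(Z)}$, where
\begin{equation}\label{Psi}
\Psi(Z)=f\Big(Z_T-\kappa h\sum_k\hat\theta_k\Big)+\frac{\kappa h}2\sum_k|\hat\theta_k|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $Z'_s=Z_s+\kappa\int_0^{(s-H)^+}a_t\,dt$. Proceeding period by period, the path of $Z$ up to time $H+t_k$ is recovered from that of $Z'$ up to the same time. Hence $a_k=\hat\theta_k(Z')$ for an $\F_{H+t_k}$-measurable function $\hat\theta_k$. The same recursion defines $a$ from any family $(\hat\theta_k)$.

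Write $\ell_\kappa(a)=\Lambda\exp\big(\kappa h\sum_k(\frac12|a_k|^2-a_k\cdot\theta)\big)$, where $\Lambda$ is the stochastic exponential of $-\kappa\int a_t\cdot(dY_t-\theta\,dt)$ at time $T$. Successive conditioning gives $\E_\theta\Lambda=1$. By Girsanov's theorem, $Z'$ has law $\P_\theta$ under $\Lambda\,d\P_\theta$. This proves \eqref{est}.

If $H\le h$, every $\hat\theta_k$ is $\F_T$-measurable. Insert the density $e^{\theta\cdot Z_T-T|\theta|^2/2}$ in \eqref{est} and integrate in $\mu$ to obtain \eqref{Psi}.
\end{proof}

\section{The value of learning}\label{s:main}

\subsection{Main result}

\begin{theorem}\label{main}
Let $n,N\ge1$, $T>0$, $h=T/N$ and $\tau\ge0$, and fix the target $c>x_0$.
\begin{enumerate}
\item[(i)] For every admissible strategy $\alpha$ with record $\tau$, there is a plug-in strategy $\alpha'$ with record $\tau+h$ such that $r(\theta,\alpha')\le r(\theta,\alpha)$ for all $\theta\in\R^n$.
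\item[(ii)] For every plug-in strategy $\alpha'$ with record $\tau+h/2$, there is an admissible strategy $\alpha$ with record $\tau$ such that $r(\theta,\alpha)\le r(\theta,\alpha')$ for all $\theta\in\R^n$.
\end{enumerate}
Consequently, for every prior,
\begin{equation}\label{sandwich}
\V_h(\tau+h)\ \le\ \V(\tau)\ \le\ \V_h(\tau+h/2).
\end{equation}
Both constants are optimal. For every $n,N,T$ and every $H\in(h/2,h)$, there is a two-point prior with $\V_h(H)<\V(0)$ and another with $\V_h(H)>\V(0)$.
\end{theorem}
\begin{proof}
Proposition \ref{p:bayes} below, with $\kappa=2$, gives \eqref{sandwich} for compactly supported priors. Appendix \ref{a:wald} deduces (i) and (ii) from this case. Integrating (i) and (ii) then gives \eqref{sandwich} for all priors. Optimality is proved in Section \ref{s:two}.
\end{proof}

\begin{remark}[Financial interpretation]
Take $N=1$, $\tau=0$ and a horizon of ten years. No estimate built once from five years of data, whatever shrinkage or structure it uses, can beat the best investor who starts with no data and learns while trading. Ten years of data always suffice to catch up with her. If the estimate is refreshed yearly, the gap is between six and twelve months of data, however long the horizon and however many the assets.
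\end{remark}

\begin{remark}[Sharpe ratios]
For $N=1$, minimizing \eqref{est} given the record yields the static formula
\begin{equation}\label{static}
\V_T(H)=\E\Big[\inf_{a\in\R^n}\E\big[e^{T|a|^2-2Ta\cdot\theta}\,\big|\,Z_H\big]\Big],
\end{equation}
where $\theta$ has law $\mu$. For every prior, \eqref{sandwich} reads
\[
\frac1{\V_T(T/2)}\ \le\ 1+(Sh^L)^2\ \le\ \frac1{\V_T(T)} .
\]
For any $N$, part (i) and Remark \ref{r:sharpe} also give a plug-in strategy with record $h$ whose Sharpe ratio is at least $Sh^L$, if $Sh^L>0$. Part (ii) compares risks at a common target. We do not claim it for the Sharpe ratio of a plug-in strategy, which amounts to allowing an arbitrary rescaling of its positions.
\end{remark}

\subsection{On the order in which data are read}

Set $\eta=\min(\kappa,1/2)$. In the estimation problem of Lemma \ref{l:plug} with $H=\eta h$, the plug-in investor sees the first fraction $\eta$ of each period before deciding. We let the learning investor read this fraction and the remainder simultaneously, at suitable speeds. The following lemma, proved in Appendix \ref{a:order}, compares the two readings.

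\begin{lemma}\label{l:order}
Let $\tilde\beta$ be an $n$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\tilde\G_t)$. There are a filtration $(\G_t)$ and a $(\G_t)$-Brownian motion $\beta$, with $\G_T=\tilde\G_T$ and $\beta_T=\tilde\beta_T$, such that the following holds. For every square-integrable random vector $P$ that is a function of $\beta$, the functions
\[
\phi(t)=\E\big|\E[P|\G_t]\big|^2,\qquad \tilde\phi(t)=\E\big|\E[P|\tilde\G_t]\big|^2
\]
satisfy
\begin{equation}\label{order}
\int_0^T\tilde\phi\,dt-(1-\kappa)\int_0^T\phi\,dt\ \ge\ \kappa h\sum_k\tilde\phi(t_k+\eta h).
\end{equation}
\end{lemma}

\begin{prop}\label{p:bayes}
Let $\mu$ have compact support, and let $\kappa>0$ and $\tau\ge0$.
\begin{enumerate}
\item[(a)] Some plug-in input with record $\tau+h$ and bounded $(\hat\theta_k)$ has Bayes risk at most $\V^\kappa(\tau)$.
\item[(b)] Every plug-in input with record $\tau+\eta h$ has Bayes risk at least $\V^\kappa(\tau)$.
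\end{enumerate}
\end{prop}
\begin{proof}
By Remark \ref{r:record} we may take $\tau=0$, so that $\V^\kappa(0)=e^{u(0,0)}$. The stochastic differential equations below start at $0$ and have bounded Lipschitz drifts.

(a) Solve $dU_t=dZ_t-\kappa q_t\,dt$ with $q_t=\nabla u(t,U_t)$. Put $\hat\theta_k=h^{-1}\int_{t_k}^{t_{k+1}}q_t\,dt$, which is bounded and $\F_{h+t_k}$-measurable. Then $Z_T-\kappa h\sum_k\hat\theta_k=U_T$. Jensen's inequality, It\^o's formula and \eqref{pde} give
\[
\Psi(Z)\le f(U_T)+\frac\kappa2\int_0^T|q_t|^2dt
=u(0,0)+\int_0^Tq_t\cdot dZ_t-\frac12\int_0^T|q_t|^2dt .
\]
Hence $\E_0e^{\Psi(Z)}\le e^{u(0,0)}$.

(b) Work on the space of Lemma \ref{l:order}. Solve $dU_t=d\beta_t+\lambda p_t\,dt$ with $p_t=\nabla u(t,U_t)$. Differentiating \eqref{pde} in $y$ shows that $p$ is a bounded $(\G_t)$-martingale. Its terminal value $P=\nabla f(U_T)$ is a function of $\beta$, and $\phi(t)=\E|p_t|^2$. By It\^o's formula,
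\begin{equation}\label{b1}
\E f(U_T)=u(0,0)+\frac\lambda2\int_0^T\phi\,dt .
\end{equation}

Let $\tilde p_t=\E[P|\tilde\G_t]$ and $\tilde U_t=\tilde\beta_t+\int_0^t\tilde p_s\,ds$. Evaluate the functions $\hat\theta_k$ and $\Psi$ on the path $\tilde U$. Since $f$ is convex, it lies above its tangent at $U_T$, so
\begin{equation}\label{b2}
\Psi(\tilde U)\ge f(U_T)+P\cdot(\tilde U_T-U_T)+\kappa h\sum_k\Big(\frac12|\hat\theta_k|^2-P\cdot\hat\theta_k\Big).
\end{equation}
In particular $\Psi(\tilde U)$ has an integrable lower bound. As $\beta_T=\tilde\beta_T$,
\begin{equation}\label{b3}
\E\big[P\cdot(\tilde U_T-U_T)\big]=\int_0^T\tilde\phi\,dt-\lambda\int_0^T\phi\,dt .
\end{equation}
The vector $\hat\theta_k$ is $\tilde\G_{t_k+\eta h}$-measurable, so
\begin{equation}\label{b4}
\E\Big[\frac12|\hat\theta_k|^2-P\cdot\hat\theta_k\Big]\ge-\frac12\tilde\phi(t_k+\eta h),
\end{equation}
the left side being $+\infty$ if $\hat\theta_k$ is not square-integrable. Finally, Girsanov's theorem and Jensen's inequality give
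\[
\ln\E_0e^{\Psi(Z)}
=\ln\E\, e^{\Psi(\tilde U)-\int_0^T\tilde p\cdot d\tilde\beta-\frac12\int_0^T|\tilde p|^2dt}
\ge\E\Psi(\tilde U)-\frac12\int_0^T\tilde\phi\,dt .
\]
Combining this with \eqref{b1}--\eqref{b4},
\[
\ln\E_0e^{\Psi(Z)}\ge u(0,0)+\frac12\Big[\int_0^T\tilde\phi\,dt-\lambda\int_0^T\phi\,dt-\kappa h\sum_k\tilde\phi(t_k+\eta h)\Big].
\]
The bracket is nonnegative by \eqref{order}.
\end{proof}

\subsection{Examples}

\subsubsection{Two-point priors}\label{s:two}

Fix a vector $v\ne0$ and let $A=|v|^2$. Let $\theta=v$ with probability $\varepsilon$, and $\theta=0$ otherwise. We expand both values as $\varepsilon\to0$, for any fixed $\kappa>0$.

Put $L_s=e^{v\cdot Z_s-As/2}$. Then $F(Z_T)=1+\varepsilon(L_T-1)\ge1-\varepsilon$, and $L_T$ has moments of all orders. Lemma \ref{l:learner} and Taylor's formula give
\[
\V^\kappa(0)=1-\frac\kappa2\varepsilon^2(e^{AT}-1)+O(\varepsilon^3).
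\]
The posterior mean is $M_s=\varepsilon vL_s/(1-\varepsilon+\varepsilon L_s)$. Under the prior,
\[
\E|M_s|^2=\varepsilon^2Ae^{As}+O(\varepsilon^3),\qquad
\E\big[|M_s|^4+|\theta|^2|M_s|^2\big]=O(\varepsilon^3).
\]
By \eqref{est}, the Bayes risk of a plug-in input is $\E e^{J}$, where $J=\kappa h\sum_k(\frac12|\hat\theta_k|^2-\hat\theta_k\cdot\theta)$. We always have
\[
\E e^J\ge1+\E J\ge1-\frac{\kappa h}2\sum_k\E|M_{H+t_k}|^2 .
\]
For $\hat\theta_k=M_{H+t_k}$ the second inequality is an equality. The first then loses only $O(\varepsilon^3)$, because $J$ is bounded and $\E J^2=O(\varepsilon^3)$. Summing the geometric series,
\[
\V_h^\kappa(H)-\V^\kappa(0)=\frac\kappa2\varepsilon^2(e^{AT}-1)\Big(1-\frac{Ah\,e^{AH}}{e^{Ah}-1}\Big)+O(\varepsilon^3).
\]
The leading term is positive for $H<H_A$ and negative for $H>H_A$, where
\[
H_A=\frac1A\ln\frac{e^{Ah}-1}{Ah}.
\]
Since $H_A\to h/2$ as $A\to0$ and $H_A\to h$ as $A\to\infty$, both signs occur for each $H\in(h/2,h)$. This proves the last assertion of Theorem \ref{main}. The upper bound is thus approached when the investor believes in a large but unlikely opportunity.

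\subsubsection{The Gaussian case}

Let $n=N=1$ and $B\sim\mathcal N(b_0,\sigma_0^2)$. Write $m=b_0/\sigma$ and $v=\sigma_0^2/\sigma^2$. After a record of length $H$, the posterior of $\theta$ has variance $v_H=v/(1+vH)$, and its mean $M_H$ has law $\mathcal N(m,v-v_H)$. The infimum in \eqref{static} is attained at $a=M_H/(1+2Tv_H)$. Gaussian integration in \eqref{V0} and \eqref{static} gives
\[
\V(0)=\frac{\sqrt{1+2vT}}{1+vT}\,e^{-\frac{m^2T}{1+2vT}},\qquad
\V_T(H)=\sqrt{\frac{1+2v_HT}{1+2vT}}\;e^{-\frac{m^2T}{1+2vT}} .
\]
The first formula is that of De Franco et al.\ (2018). The two values are equal when
\[
H=T\,\frac{\sigma^2+2\sigma_0^2T}{2\sigma^2+3\sigma_0^2T}.
\]
This does not depend on $b_0$, and it increases from $T/2$ to $2T/3$ with $\sigma_0$. De Franco et al.\ observe that the value of information, measured by a difference of Sharpe ratios, need not be monotone in $\sigma_0$. Measured in years of data it is.

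\section{Impact of preferences on the value of learning}\label{s:pref}

\subsection{Exponential and power utilities}

For the utility $-e^{-\gamma x}$, $\gamma>0$, the known-drift strategy with input $a$ is $\gamma^{-1}\Sigma^{-1}\sigma a_t$. It gives $e^{-\gamma(X_T-x_0)}=\ell_1(a)$.

For the utility $x^{1-\gamma}/(1-\gamma)$ with $\gamma>1$ and positive wealth, it is $\gamma^{-1}X_t\Sigma^{-1}\sigma a_t$. It gives $(X_T/x_0)^{1-\gamma}=\ell_\kappa(a)$ with $\kappa=1-1/\gamma$.

In both cases no admissible strategy improves on the value in Lemma \ref{l:learner}, by Jensen's and H\"older's inequalities respectively. So $\V^\kappa$ is the normalized expected loss of the Bayesian investor.

\begin{theorem}\label{t:util}
Let the prior have compact support and let $\tau\ge0$. Put $\eta=1/2$ for exponential utility, and $\eta=\min(1-1/\gamma,1/2)$ for power utility with $\gamma>1$. Then, for the corresponding $\kappa$,
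\[
\V^\kappa_h(\tau+h)\ \le\ \V^\kappa(\tau)\ \le\ \V^\kappa_h(\tau+\eta h).
\]
For each of these utilities both constants are optimal, already for $n=N=1$ and $\tau=0$.
\end{theorem}
\begin{proof}
The inequalities are Proposition \ref{p:bayes}. Section \ref{s:two} shows that $h$ cannot be lowered and that $\eta$ cannot exceed $1/2$. The remaining case $1<\gamma<2$ is treated in Appendix \ref{a:low}.
\end{proof}

\subsection{Arbitrary concave utilities}

A learning investor keeps changing the composition of her risky portfolio. The next result shows that a record of length $T$ makes this unnecessary, for all risk-averse preferences at once. The amount held in the fund need not follow a plug-in rule.

\begin{theorem}\label{t:fund}
Let $X_T$ be the terminal wealth of an admissible strategy with record $0$. There is an admissible strategy with record $T$, of the form $\pi_tw$, with the following properties.
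\begin{itemize}
\item The portfolio $w\in\R^n$ is chosen from the record.
\item The scalar $\pi_t$ depends only on the record and on the past returns of $w$.
\item Its terminal wealth $X'_T$ satisfies $\E_\theta\,\mathcal U(X'_T)\ge\E_\theta\,\mathcal U(X_T)$ for every concave $\mathcal U:\R\to\R$ and every $\theta$ with $\E_\theta|X_T|<\infty$.
\end{itemize}
In particular, at each such $\theta$ it has the same mean and no larger variance.
\end{theorem}
The proof is in Appendix \ref{a:fund}.

\section{Conclusion}\label{s:concl}

For a constant unknown drift and the quadratic criterion behind the Markowitz problem, continuous learning is worth between one half and one full re-estimation period of past data. The bounds are optimal and do not depend on the prior, the dimension or the number of periods. For bounded priors they extend to exponential and power utilities, with a smaller lower constant when relative risk aversion lies between one and two. Our proof of the lower bound uses the absence of portfolio constraints and the constancy of the drift. Finding the right constants without these assumptions remains open.

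\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{l:order}}\label{a:order}

By scaling we take $h=1$.

\emph{Step 1: the reading speed.} We need a Lipschitz function $m$ on $[0,1]$ with $m(0)=0$, $m(1)=\eta$ and $0\le m'\le1$. With $D(t)=2m(t)-t+\kappa-\eta$, it must satisfy, almost everywhere,
\begin{equation}\label{speed}
D\ge0\ \text{ where } m'>0,\qquad \kappa(1-t)-\eta+m(t)\ge m'(t)D(t).
\end{equation}

If $\kappa\le1/2$, then $\eta=\kappa$. Take $m(t)=\min(t/2,\kappa)$. Then $D=0$ where $m'>0$, and the second condition reads $m(t)\ge\kappa t$, which holds.

If $\kappa>1/2$, then $\eta=1/2$. Put $\delta=\kappa-1/2$ and take
\[
D(t)=\sqrt{\delta^2+2\delta t(1-t)},\qquad m(t)=\frac{t+D(t)-\delta}2 .
\]
Here $D\ge\delta$ and $DD'=\delta(1-2t)$, so $|D'|\le1$ and $0\le m'\le1$. Both sides of the second condition in \eqref{speed} equal $\frac12\big(D+\delta(1-2t)\big)$.

\emph{Step 2: the construction.} For $0\le k<N$ and $t\in[0,1]$, let
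\[
A_t=\tilde\beta_{k+m(t)}-\tilde\beta_k,\qquad
C_t=\tilde\beta_{k+\eta+t-m(t)}-\tilde\beta_{k+\eta},
\]
and define
\[
\beta_{k+t}=\tilde\beta_k+A_t+C_t,\qquad
\G_{k+t}=\tilde\G_{k+m(t)}\vee\sigma(C_s:s\le t).
\]
The processes $A$ and $C$ use disjoint increments of $\tilde\beta$, and their coordinates have variances $m(t)$ and $t-m(t)$. Hence $\beta$ is a $(\G_t)$-Brownian motion. At integer times, $\beta=\tilde\beta$ and $\G=\tilde\G$.

We prove \eqref{order} on each period separately. Shift time so that the period is $[0,1]$, with a possibly nontrivial $\G_0=\tilde\G_0$. Set
\[
\phi_1(t)=\tilde\phi(m(t)),\qquad\phi_2(t)=\tilde\phi(\eta+t-m(t)).
\]

\emph{Step 3: $\phi_2(t)\ge\phi(t)+\phi_1(1)-\phi_1(t)$.} The process $C$ is independent of $\tilde\G_\eta$. Thus $\E[V|\G_t]=\E[V|\tilde\G_{m(t)}]$ for every $V\in L^2(\tilde\G_\eta)$. It follows that the spaces $L^2(\G_t)$ and $L^2(\tilde\G_\eta)\ominus L^2(\tilde\G_{m(t)})$ are orthogonal. Both lie in $L^2(\tilde\G_{\eta+t-m(t)})$. The projections of $P$ on these three spaces have squared norms $\phi(t)$, $\phi_1(1)-\phi_1(t)$ and $\phi_2(t)$, which gives the claim.

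\emph{Step 4: $0\le\phi_1'\le m'\phi'$.} Since $P$ is a function of $\beta$, it has a representation $P=\E P+\int\Gamma\,d\beta$, and $\phi'(t)=\E|\Gamma_t|^2$. Martingale representation for $\tilde\beta$ and a time change give
\[
\E[P|\tilde\G_{m(t)}]=\E[P|\G_0]+\int_0^tK_r\,dA_r ,
\]
with $K_r$ adapted to $\tilde\G_{m(r)}\subset\G_r$. The process $A$ is a $(\G_t)$-martingale, with $d\langle A^i,A^j\rangle=d\langle A^i,\beta^j\rangle=\mathbf 1_{i=j}\,m'\,dt$. For $s<t$, the variable $\int_s^tK\,dA$ is an orthogonal projection of $P$. Therefore
\[
\phi_1(t)-\phi_1(s)=\int_s^tm'\,\E|K|^2dr=\E\Big[P\cdot\int_s^tK\,dA\Big]=\int_s^tm'\,\E\langle\Gamma,K\rangle\,dr .
\]
By the Cauchy--Schwarz inequality, this is at most $\int_s^tm'\,\E|\Gamma|^2dr$.

\emph{Step 5: conclusion.} We must show that
\[
I:=\int_0^1\tilde\phi-(1-\kappa)\int_0^1\phi-\kappa\tilde\phi(\eta)\ge0 .
\]
Subtracting the same constant from $\phi$ and $\tilde\phi$ changes neither $I$ nor Steps 3 and 4. We may thus assume $\phi(0)=\phi_1(0)=0$. A change of variables gives $\int_0^1\tilde\phi=\int_0^1[m'\phi_1+(1-m')\phi_2]$, and $\tilde\phi(\eta)=\phi_1(1)$. By Step 3 and integration by parts,
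\begin{align*}
I&\ge\int_0^1(\kappa-m')\phi+\int_0^1m'\phi_1+\int_0^1(1-m')\big(\phi_1(1)-\phi_1\big)-\kappa\phi_1(1)\\
&=\int_0^1\big[\kappa(1-t)-\eta+m\big]\phi'\,dt+\int_0^1\big[(\eta-m)+(t-m)-\kappa\big]\phi_1'\,dt .
\end{align*}
The last bracket is $-D$. Step 4 and the first condition in \eqref{speed} give $D\phi_1'\le m'D\phi'$. The second condition and $\phi'\ge0$ then give $I\ge0$. \qed

\section{Proof of Theorem \ref{main}, parts (i) and (ii)}\label{a:wald}

\begin{lemma}\label{l:wald}
Let $\mathcal C$ be a closed convex subset of a Hilbert space. Let $r_\theta:\mathcal C\to[0,\infty]$, $\theta\in\Theta$, be convex and lower semicontinuous, and let $\rho:\Theta\to[0,\infty)$. Assume that:
\begin{itemize}
\item some $r_{\theta_0}$ has bounded sublevel sets;
\item for each finitely supported probability $\mu$ on $\Theta$, there is $x\in\mathcal C$ such that all $r_\theta(x)$ are finite and $\int r_\theta(x)\,d\mu\le\int\rho\,d\mu$.
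\end{itemize}
Then some $x\in\mathcal C$ satisfies $r_\theta(x)\le\rho(\theta)$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
The sets $\{r_\theta\le\rho(\theta)+\varepsilon\}$ are weakly closed, and weakly compact for $\theta=\theta_0$. It is enough to show that finitely many of them, with a common $\varepsilon>0$, always meet. Suppose this fails for $\theta_1,\dots,\theta_j$. The nonempty convex set
\[
\mathcal K=\{z\in\R^j:\text{ for some }x\in\mathcal C,\ z_i\ge r_{\theta_i}(x)\text{ for all }i\}
\]
then misses the open orthant $\{z:z_i<\rho(\theta_i)+\varepsilon\text{ for all }i\}$. A separating hyperplane gives probability weights $\mu_i$ with $\sum_i\mu_iz_i\ge\sum_i\mu_i\rho(\theta_i)+\varepsilon$ on $\mathcal K$. This contradicts the second assumption.
\end{proof}

In both parts, let $\rho$ be the risk function of the given strategy and let $\Theta=\{\rho<\infty\}$. There is nothing to prove outside $\Theta$, so we may assume that it contains a point $\theta_0$. The functions $r_\theta$ below are convex. They are lower semicontinuous by Fatou's lemma, because the measures $\P_\theta$ are equivalent.

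(i) Let $\mathcal C$ be the Hilbert space of families $\hat\theta_k\in L^2(\F_{\tau+h+t_k},\P_{\theta_0})$. Let $r_\theta$ be the right side of \eqref{est} with $\kappa=2$. The sublevel sets of $r_{\theta_0}$ are bounded, since $e^x\ge x$. For a finitely supported prior on $\Theta$, Proposition \ref{p:bayes}(a) gives a bounded family whose Bayes risk is at most $\V(\tau)\le\int\rho\,d\mu$. Its risk is finite everywhere. Lemmas \ref{l:wald} and \ref{l:plug} give the required plug-in strategy.

(ii) Let
\[
\mathcal C=\{\xi\in L^2(\F_{\tau+T},\P_{\theta_0}):\E_0[\xi|\F_\tau]=1\},\qquad r_\theta(\xi)=\E_\theta\xi^2 .
\]
The set $\mathcal C$ is closed because $L^2(\P_{\theta_0})$ embeds continuously in $L^1(\P_0)$. For a finitely supported prior on $\Theta$, the optimal learning strategy has a bounded input. So its $\xi$ lies in $\mathcal C$ and has finite risk everywhere. Its Bayes risk is $\V(\tau)$, which is at most $\int\rho\,d\mu$ by Proposition \ref{p:bayes}(b). Lemma \ref{l:wald} gives $\xi\in\mathcal C$ with $\E_\theta\xi^2\le\rho(\theta)$ for all $\theta$. By martingale representation, $X_t=c-(c-x_0)\E_0[\xi|\F_{\tau+t}]$ is the wealth of an admissible strategy with record $\tau$. \qed

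\section{End of the proof of Theorem \ref{t:util}}\label{a:low}

Let $n=N=1$ and $0<\kappa<1/2$. Put $k=\kappa T$ and fix $H>k$. Let $\theta=\pm A$ with equal probabilities. We show that $\V^\kappa_T(H)<\V^\kappa(0)$ for large $A$.

Here $F(y)=e^{-A^2T/2}\cosh(Ay)\ge\frac12e^{-A^2T/2+A|y|}$. With $\Phi$ the standard normal distribution function, Lemma \ref{l:learner} gives
\[
e^{kA^2/2}\,\V^\kappa(0)\ge\tfrac12\big(2\Phi(\lambda A\sqrt T)\big)^{1/\lambda}\longrightarrow2^{\kappa/\lambda}>1\qquad(A\to\infty).
\]

Let $\hat\theta$ be $Z_H/k$ truncated to $[-A,A]$. By \eqref{est} and symmetry,
\[
e^{kA^2/2}\,\V^\kappa_T(H)\le\E_Ae^{k(\hat\theta-A)^2/2}.
\]
Put $d=(H-k)^2/(2H)>0$ and split the expectation in three. The event $Z_H\ge kA$ contributes at most $1$. The event $Z_H\le-kA$ contributes at most $e^{2kA^2-(H+k)^2A^2/(2H)}=e^{-dA^2}$. For $|z|\le kA$,
\[
\frac{(z-kA)^2}{2k}-\frac{(z-HA)^2}{2H}=\frac{H-k}2\Big(\frac{z^2}{kH}-A^2\Big)\le-dA^2,
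\]
so the remaining event contributes $O(Ae^{-dA^2})$. The expectation is thus at most $1+o(1)$. \qed

\section{Proof of Theorem \ref{t:fund}}\label{a:fund}

The following decomposition adapts the idea of Eldan, Koehler and Zeitouni (2022): reveal a Gaussian vector only along directions that leave a given expectation unchanged.

\begin{lemma}\label{l:needle}
Let $\nu=\mathcal N(0,TI_n)$, and let $g\in L^1(\nu)$ be a Borel function with mean zero. There is a random triple $(m,s,v)$, with $m\in\R^n$, $s\in[0,T]$ and $|v|=1$, such that, for an independent standard normal $\zeta$,
\[
G:=m+\sqrt s\,\zeta v\sim\nu,\qquad \E[g(G)\,|\,m,s,v]=0 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the set of laws of pairs $(m,C)$, with $0\le C\le TI_n$, for which the mixture of the measures $\mathcal N(m,C)$ is $\nu$. It is weakly closed, and tight since $\E|m|^2\le nT$. So it is compact. Let $\mathcal D_1$ be the closed subset on which $\operatorname{rank}C\le1$ a.s. Write $\bar g(m,C)=\int g\,d\mathcal N(m,C)$. We need an element of $\mathcal D_1$ with $\E|\bar g|=0$, and then write $C=svv^\top$.

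Suppose first that $g\in C_b^2$. For $K>0$, take a minimizer over $\mathcal D$ of $\E[\operatorname{tr}C+K\bar g^2]$. Comparison with the constant pair $(0,TI_n)$ gives $\E\bar g^2\le nT/K$.

We claim that the minimizer lies in $\mathcal D_1$. Otherwise, with positive probability, the second largest eigenvalue of $C$ exceeds some $\delta>0$. On this event choose measurably a unit vector $z$ in the span of two leading eigenvectors, orthogonal to $\nabla_m\bar g(m,C)$. For $\varepsilon<\delta$, replace $(m,C)$ by
\[
(m+\sqrt\varepsilon\,\zeta'z,\ C-\varepsilon zz^\top),
\]
with $\zeta'$ an independent standard normal. The new law is in $\mathcal D$. On the event, the trace falls by $\varepsilon$, and the new $\bar g$ has the old one as its conditional mean. Its conditional variance is $O(\varepsilon^2)$ uniformly, by Taylor's formula and because $z\cdot\nabla_m\bar g(m,C-\varepsilon zz^\top)=O(\sqrt\varepsilon)$. For small $\varepsilon$ this contradicts minimality. Letting $K\to\infty$ gives $\inf_{\mathcal D_1}\E|\bar g|=0$.

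For general $g$, take mean-zero $g_j\in C_b^2$ converging to $g$ in $L^1(\nu)$. On $\mathcal D$ we have $\E|\bar g-\bar g_j|\le\|g-g_j\|_{L^1(\nu)}$. Hence $\E|\bar g|$ is continuous on the compact set $\mathcal D_1$, and its infimum there is zero. The infimum is attained.
\end{proof}

Let $g(y)=\E_0[X_T|Z_T=y]-x_0$. The density $L_\theta(Z_T)=e^{\theta\cdot Z_T-T|\theta|^2/2}$ depends on $Z_T$ only. So $x_0+g(Z_T)=\E_\theta[X_T|Z_T]$ whenever $X_T$ is $\P_\theta$-integrable. By Jensen's inequality, it suffices to reproduce the law of $x_0+g(Z_T)$ under every $\P_\theta$.

The investor with record $T$ draws $(m,s,v)$ from its conditional law given $G=Z_T$ in Lemma \ref{l:needle}. For this draw she uses the Brownian bridge of her record, which is independent of $Z_T$ and whose law does not depend on $\theta$. She then buys the claim
\[
X'_T=x_0+g(G'),\qquad G'=m+(v\cdot Y_s)\,v .
\]
By the lemma, this claim is $\P_0$-integrable and its conditional price given the record is $x_0$. Given the record, it is a function of the one-dimensional $\P_0$-Brownian motion $v\cdot Y$, which is the cumulative return of $w=(\sigma^\top)^{-1}v$. Martingale representation gives an admissible replicating strategy $\pi_tw$ of the stated form.

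It remains to find the law of $G'$ under $\P_\theta$. The law of the triple has density $\E[L_\theta(G)|m,s,v]$ with respect to its law under $\P_0$. Given the triple, $v\cdot Y_s$ has law $\mathcal N(s\,v\cdot\theta,s)$, which is the law of $\sqrt s\,\zeta$ tilted by $L_\theta(G)$. Hence, for bounded Borel $\varphi$,
\[
\E_\theta\varphi(G')=\E[\varphi(G)L_\theta(G)]=\E_\theta\varphi(Z_T).
\]
So $X'_T$ has the law of $x_0+g(Z_T)$ under every $\P_\theta$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item B\"auerle, N. and A. MacKay (2026). Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318.
\item Bismuth, A., O. Gu\'eant and J. Pu (2019). Portfolio choice, portfolio liquidation, and portfolio transition under drift uncertainty. \emph{Math. Financ. Econ.} 13, 661--719.
\item Bobkov, S., I. Gentil and M. Ledoux (2001). Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 669--696.
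\item Borell, C. (2000). Diffusion equations and geometric inequalities. \emph{Potential Anal.} 12, 49--71.
\item Bou\'e, M. and P. Dupuis (1998). A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1641--1659.
\item Brennan, M. (1998). The role of learning in dynamic portfolio decisions. \emph{European Finance Review} 1, 295--306.
\item Cesa-Bianchi, N., A. Conconi and C. Gentile (2004). On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inform. Theory} 50, 2050--2057.
\item Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
\item Cvitani\'c, J., A. Lazrak, L. Martellini and F. Zapatero (2006). Dynamic portfolio choice with parameter uncertainty and the economic value of analysts' recommendations. \emph{Rev. Financ. Stud.} 19, 1113--1156.
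\item De Franco, C., J. Nicolle and H. Pham (2018). Bayesian learning for the Markowitz portfolio selection problem. arXiv:1811.06893.
\item Eldan, R., F. Koehler and O. Zeitouni (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182, 1035--1051.
\item Karatzas, I. and X. Zhao (2001). Bayesian adaptive portfolio optimization. In \emph{Option Pricing, Interest Rates and Risk Management}, 632--669. Cambridge University Press.
\item Lakner, P. (1995). Utility maximization with partial information. \emph{Stochastic Process. Appl.} 56, 247--273.
\item Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 885--899.
\item Lov\'asz, L. and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 359--412.
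\item Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7, 77--91.
\item Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 188--197.
\item Merton, R. (1980). On estimating the expected return on the market. \emph{J. Financ. Econ.} 8, 323--361.
\item Pohlschmidt, T. and S. Zhu (2026). Ex ante and scenario-conditional value of information in dynamic portfolio choice. arXiv:2610.14821.
\item Rogers, L. C. G. (2001). The relaxed investor and parameter uncertainty. \emph{Finance Stoch.} 5, 131--154.
\item Wald, A. (1950). \emph{Statistical Decision Functions}. Wiley.
\item Xiong, J. and X. Y. Zhou (2007). Mean-variance portfolio selection under partial information. \emph{SIAM J. Control Optim.} 46, 156--175.
\item Zhou, X. Y. and D. Li (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. \emph{Appl. Math. Optim.} 42, 19--33.
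\end{list}

\end{document}
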